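# Independent Random Searches for Augmenting Paths in the Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel assignment algorithm of Balas, Miller, Pekny, and Toth, the processors search for augmenting paths independently, and paths that collide are thrown away. We ask how many rounds this scheme needs in the worst case if the paths are well chosen. Shortest paths can need a linear number of rounds, however many processors there are. We choose the paths by a random walk under which every likely collision forces a change in the dual variables. In a bipartite graph with $n$ nodes on each side and a perfect matching, $p$ processors then complete any given matching in $O(n/p+\sqrt n)$ expected rounds. This is nearly optimal. For $p\ge2$, every rule that sees only the graph and the current matching, ignores the numbering of the nodes, and uses private random bits needs $\Omega(n/p+\sqrt{n/\log p})$ expected rounds to complete some matching. With cost scaling and one linear system per round, the assignment problem with integer costs in $[0,C]$ is solved exactly in $O((n/p+\sqrt n)\log(nC))$ expected rounds.

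Categories and Subject Descriptors: F.1.2 [**Computation by Abstract Devices**]: Modes of Computation—*parallelism*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*graph algorithms*; G.3 [**Probability and Statistics**]—*probabilistic algorithms*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Assignment, matching, augmenting paths, random walks, symmetry breaking

## 1. *Introduction*

Let $G=(S\cup T,A)$ be a bipartite graph with $|S|=|T|=n\ge2$ and integer arc costs $0\le c_{ij}\le C$, where $C\ge1$. We call the nodes of $S$ rows, the nodes of $T$ columns, and a matching an assignment. We assume throughout that $G$ has a perfect matching. The assignment problem (AP) is to find one of least cost. If the dual variables $u_i,v_j$ satisfy

$$u_i+v_j\le c_{ij},\qquad (i,j)\in A, \tag{1}$$

then every perfect matching costs at least $\sum u_i+\sum v_j$. The differences $c_{ij}-u_i-v_j$ are the reduced costs.

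Balas, Miller, Pekny, and Toth [3] solve AP in rounds. Each processor takes an unassigned row and finds a shortest augmenting path from it, without regard to the other processors. A path is discarded if it meets one that has already been kept. Their main theorem shows how to update the dual variables so that all the surviving paths can be used at once. They observe that collisions reduce the speedup toward the end of a run. Bertsekas and Castañon [5] proved an asynchronous version valid. We know of no worst-case bound for this scheme better than the trivial $n$ rounds.

The algorithms of Hopcroft and Karp [14] and of Gabow and Tarjan [11] need only $O(\sqrt n)$ and $O(\sqrt n\log(nC))$ phases. In each phase, however, they construct a maximal set of disjoint paths, and each search must know what the earlier searches have taken. This suggests our question: *how many rounds are needed if the searches have to be independent?*

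For the problem of completing a given matching, we answer it up to a factor $\sqrt{\log p}$, where $p$ is the number of processors.

- A suitable random choice of paths needs $O(n/p+\sqrt n)$ expected rounds, and each search takes $O(n^2)$ arithmetic operations (Corollary 2). Independent searches thus attain the Hopcroft–Karp phase count.
- Every *anonymous* rule, as defined in Section 2, needs $\Omega(n/p+\sqrt{n/\log p})$ expected rounds on some instance, even with unlimited computing power (Theorem 3).

With scaling, the method solves AP in $O((n/p+\sqrt n)\log(nC))$ expected rounds (Theorem 4). The main tool is a counterpart of the updating theorem of [3]. If a search from some row would probably have collided with the paths just used, then the dual variable of that row rises accordingly. The dual objective is bounded, so collisions cannot remain likely for long.

For polynomially bounded costs, a round can be executed in polylogarithmic expected time on polynomially many processors. This gives a randomized augmenting path algorithm with expected parallel time $\tilde O(\sqrt n)$. The deterministic bound $\tilde O(n^{2/3})$ of Goldberg, Plotkin, and Vaidya [13] is cited in [8] as the best known for augmenting path methods. We do not improve on unrestricted parallel algorithms. Algebraic methods take polylogarithmic time [15, 18], now even deterministically [8], and interior point methods take $\tilde O(\sqrt n)$ time with little work [7]. Those methods give no bound on the rounds of independent searches.

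Several ingredients have precedents. Lotker, Patt-Shamir, and Pettie [16] sample shortest augmenting paths by counting them, and measure progress by the number of paths destroyed. Their count starts afresh for each path length, whereas our weighted count is monotone across all lengths. Goel, Kapralov, and Khanna [12] find augmenting paths in regular graphs by random walks. Our walk is a logit route choice in the sense of Dial [10] and Akamatsu [1]. The slack that we allow on assigned arcs is a smoothed form of $\varepsilon$-complementary slackness [4], and the scaling follows [11]. Symmetry arguments against anonymous processors go back to Angluin [2].

Section 2 defines the model and shows that two obvious rules are slow. Section 3 states the algorithm, and Sections 4 and 5 analyze its two phases. Sections 6 and 7 prove the upper and lower bounds on the number of rounds. Section 8 treats general integer costs. Logarithms are to base 2.

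## 2. *Independent Searches: General Considerations*

A *round* starts from an assignment $M$. Each of at most $p$ processors receives an unassigned row, its *root*. It applies a *search rule*, which returns an augmenting path from the root or returns nothing. Different processors use independent random bits. A node disjoint subfamily of the returned paths is then used to augment $M$.

Without some restriction on the rule, our question is empty. All processors could compute the same perfect matching $M^*$, and each could return its own path in the symmetric difference $M\oplus M^*$. They would be coordinating through the names of the nodes. We call a rule *anonymous* if the distribution of its output depends only on the graph, the costs, $M$, and the root, and is carried along by every renumbering of the rows and columns. An anonymous rule may inspect the whole instance and compute for as long as it likes.

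Our lower bounds use Wald's inequality in the following form. If $f$ augmentations are needed, and each round makes at most $\beta$ in conditional expectation, then the expected number of rounds is at least $f/\beta$.

The algorithm of [3] begins with a Phase 0, which subtracts the row minima, then the column minima, and takes a maximum matching among the arcs of reduced cost zero. The matrix of Machol and Wien [17] shows that its later phases need not be parallel at all.

PROPOSITION 1. *On the complete graph with $c_{ij}=(i-1)(j-1)$, the algorithm of* [3] *needs at least $n/2-1$ rounds, for any number of processors and any way of breaking ties.*

PROOF. Phase 0 gives $u=v=0$ and assigns two rows. Unassigned columns keep $v_j=0$, so a shortest path from a given root is one that increases the cost least. Unless its last arc leaves row 1, such a path ends at the unassigned column of smallest index. A disjoint family therefore has at most two members. □

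Even when all costs are zero, the processors may all pick the same path. The obvious remedy is to choose at random.

PROPOSITION 2. *Let $p\ge2$. Suppose that each processor chooses uniformly among the augmenting paths from its root that have the fewest arcs. Then completing a matching can take $\Omega(n^{2/3}/\log p)$ expected rounds.*

PROOF. Take $b^2$ disjoint *routes*, indexed by $(\lambda,t)\in\{1,\dots,b\}^2$. Route $(\lambda,t)$ has $b+\lambda$ levels. Of these, $t$ levels, not including the first, consist of two assigned pairs, and the others consist of one. The rows of each level are adjacent to the columns of the next. The rows of the last level are adjacent to an unassigned column belonging to the route. Add $b^2$ unassigned rows, each adjacent to the first column of every route. There are at most $b^2(3b+1)$ rows, and we pad with isolated assigned arcs.

Each route can be used once. The paths with the fewest arcs go directly through the unused routes of least $\lambda$, and route $(\lambda,t)$ carries $2^t$ of them. The $r$th of these routes in decreasing order of $t$ is thus chosen with probability at most $2^{1-r}$. The expected number of routes used in a round is at most $\sum_{r\ge1}\min(1,p2^{1-r})\le\log p+3$, and all $b^2$ routes have to be used. □

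Our rule weighs the length of a path against the number of its alternatives, and it does not always choose a shortest path.

## 3. *The Algorithm*

Let $\rho$ be the largest power of 2 not exceeding $1/(80n^3)$, and put

$$z=\rho^2=2^{-L},\qquad \delta=\frac1{16n},\qquad D=n(2L+1),\qquad K=D+nL+1 .$$

Thus $\log n\le L=O(\log n)$ and $K=O(n\log n)$.

The basic unit of the algorithm is a *stage*. Its input consists of nonnegative integer costs $r_{ij}$ for all pairs in $S\times T$, and a possibly empty assignment $M_0$ of arcs of cost zero. We assume that some perfect assignment $M^*$, unknown to the algorithm, has cost at most $D$. The *weights* are

$$a_{ij}=2^{-\min(r_{ij},K)}\in(0,1].$$

We write $i(j)$ for the row assigned to column $j$. For a positive vector $g$ indexed by the columns, let $H_i(g)=\sum_j a_{ij}g_j$. We call $g$ *feasible* for $M$ if

$$g_j=1\ \text{ for unassigned } j,\qquad a_{ij}g_j\ge zH_i(g)\ \text{ for }(i,j)\in M. \tag{2}$$

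An arc $(i,j)$ is *heavy* for $g$ if $a_{ij}g_j\ge\rho H_i(g)$. Every arc of $M_0$ is heavy for the all-ones vector, which is therefore feasible for $M_0$.

The *labels* of $M$ are the solution $h$ of the linear system obtained by requiring equality in (2):

$$h_j=1\ \text{ for unassigned } j,\qquad a_{ij}h_j= zH_i(h)\ \text{ for }(i,j)\in M. \tag{3}$$

We abbreviate $H_i(h)$ to $H_i$. The numbers $-\log H_i$ and $\log h_j$ play the parts of $u_i$ and $v_j$.

LEMMA 1. *If $M$ is not perfect and $g$ is feasible for $M$, then* (3) *has a unique solution, and $0<h\le g$.*

PROOF. For assigned columns $j,k$, let

$$W_{jk}=z\,a_{i(j)k}/a_{i(j)j}. \tag{4}$$

On the assigned columns, (3) reads $h=Wh+b$, where the contribution $b$ of the unassigned columns is strictly positive. Feasibility gives $g\ge Wg+b>Wg$, so $W$ has spectral radius less than 1. Hence $h=\sum_{t\ge0}W^tb>0$, and iterating $g\ge Wg+b$ gives $g\ge h$. □

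The *walk* from a row $i$ moves to column $j$ with probability

$$\pi_{ij}=a_{ij}h_j/H_i .$$

It stops if $j$ is unassigned, and otherwise continues from $i(j)$. It stops eventually with probability 1. From now on, "heavy" refers to the current labels unless another vector is named, so it means $\pi_{ij}\ge\rho$. A walk from an unassigned row that repeats no column is an augmenting path. We call this path heavy if all the arcs that it would add to $M$ are heavy.

```
begin
  M := M0
  while M leaves f > 0 rows unassigned do
    begin
*** augmenting path finding ***
      compute the labels h of M
      for t := 1 to min(p, f), independently and in parallel, do
        begin
          draw a root uniformly from the unassigned rows
          run the walk from the root, and abandon it as soon as
            it repeats a column or takes an arc that is not heavy
        end
*** updating ***
      for t := 1 to min(p, f) do
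        accept the path of processor t, if there is one, provided
          it is node disjoint from the paths accepted before it
      augment M along the accepted paths
    end
end
```

Two processors may draw the same root, which counts as a collision. The order of acceptance is fixed in advance.

## 4. *The Updating Phase*

For a row $i$ and a set $B$ of columns, let $q_i(B)$ be the probability that the walk from $i$, run to its end, never visits $B$. The next theorem shows that disjoint heavy paths can be used simultaneously. It also shows that using them lowers $H_i$ for every row whose walk they obstruct.

THEOREM 1. *Let $M'$ be obtained from $M$ by augmenting along node disjoint heavy paths, and let $B$ be the set of columns on these paths. Then the labels $h$ of $M$ are feasible for $M'$. If $M'$ is not perfect, its labels $h'$ satisfy $h'\le h$, and for every row $i$,*

$$H_i(h')\le\bigl(q_i(B)+\rho\bigr)H_i . \tag{5}$$

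PROOF. An arc of $M'$ either belongs to $M$ or is heavy. Since $\rho\ge z$, the first assertion follows.

Write $q_i=q_i(B)$, and define

$$\theta_j=\begin{cases}0&\text{if } j\in B,\\ q_{i(j)}&\text{if } j\notin B \text{ is assigned by } M,\\ 1&\text{otherwise.}\end{cases}$$

Conditioning on the first step of the walk gives $q_i=\sum_j\pi_{ij}\theta_j$ for every row $i$. Put $g_j=h_j(\rho+(1-\rho)\theta_j)$. Then $0<g\le h$, and

$$H_i(g)=\bigl(\rho+(1-\rho)q_i\bigr)H_i. \tag{6}$$

We claim that $g$ is feasible for $M'$. It equals 1 on the columns that remain unassigned. Now let $(i,j)\in M'$.

*Case* 1. $j\notin B$. Then $(i,j)\in M$ and $\theta_j=q_i$. By (3) and (6), $a_{ij}g_j=zH_i(g)$.

*Case* 2. $j\in B$. Then $(i,j)$ is heavy, so $a_{ij}g_j=\rho\,a_{ij}h_j\ge\rho^2H_i\ge zH_i(g)$.

This proves the claim. Lemma 1 gives $h'\le g$, and (5) follows from (6). □

By induction, the labels exist in every round, are at most 1, and never increase. Hence the *potential*

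$$\varphi_i=\log(n/H_i)$$

of each row is nonnegative and never decreases.

COROLLARY 1.

(a) *At the start of every round, the potentials of the unassigned rows sum to less than $K$.*

(b) *No assignment that the stage can reach contains an arc with $r_{ij}\ge K$.*

PROOF. Let $i^*$ be the column that $M^*$ assigns to row $i$.

(a) Multiplying the inequalities $H_i\ge a_{ii^*}h_{i^*}$ over all rows gives $\prod_iH_i\ge2^{-D}\prod_jh_j$. For $(i,j)\in M$ we have $H_i\le2^Lh_j$, and unassigned columns have label 1. The product of $H_i$ over the $f$ unassigned rows is therefore at least $2^{-D-L(n-f)}$. Their potentials sum to at most $f\log n+D+L(n-f)\le D+nL$.

(b) Every assignment $M$ that is reached has a feasible vector $g\le1$. For $(i,j)\in M$ we have $a_{ij}g_j\ge z\,a_{ii^*}g_{i^*}$. Multiply these inequalities. All factors are at most 1, and $g_j=1$ on the unassigned columns, so

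$$\prod_{(i,j)\in M}a_{ij}\prod_{j\in T}g_j\ \ge\ z^n2^{-D}\prod_{j\in T}g_j .$$

Thus every arc of $M$ has weight at least $2^{-nL-D}>2^{-K}$. □

## 5. *The Augmenting Path Finding Phase*

We first show that few walks are abandoned. Cycles need some care, because an alternating cycle may have negative cost.

LEMMA 2. *In every round, the walk from any row repeats a column or takes an arc with $\pi_{ij}<4\rho$ with probability at most $\delta$.*

PROOF. A walk that repeats no column has at most $n$ steps. The probability that one of the first $n$ steps takes an arc with $\pi_{ij}<4\rho$ is at most $4n^2\rho$. Since $5n^2\rho\le\delta$, it remains to bound the probability of a repetition by $n^2\rho$.

The walk passes from an assigned column $j$ to an assigned column $k$ with probability $W_{jk}h_k/h_j$. For a simple directed cycle $Z$ of assigned columns, possibly a loop, let $w(Z)$ be the product of the $W_{jk}$ along $Z$. The labels cancel, so $w(Z)$ is the probability of going around $Z$ from any of its columns. If the walk repeats a column, then for some $j$ it goes around a simple cycle immediately after its first visit to $j$. This has probability at most

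$$\sum_j\sum_{Z\ni j}w(Z)\le n\sum_Zw(Z). \tag{7}$$

Each assigned column has had its present row since some round, where $M_0$ counts as round 0. Charge $Z$ to one of its columns for which this round is latest. Fix a column $k$. Let $M'$ be the assignment just after the round in which $k$ last changed its row. Let $g$ be the labels used in that round, or the all-ones vector for round 0.

The columns of any cycle charged to $k$ have the same rows in $M'$ as they have now. The cycle therefore has the same weight for the matrix $W'$ that (4) associates with $M'$. The matrix with entries $W'_{jl}\,g_l/g_j$ has row sums at most 1, because $g$ is feasible for $M'$. Its row $k$ sums to at most $z/\rho=\rho$, because the arc assigned to $k$ is heavy for $g$. The total weight of the cycles charged to $k$ is at most the probability that this substochastic chain returns to $k$, which is at most $\rho$. Hence $\sum_Zw(Z)\le n\rho$, and (7) completes the proof. □

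Apart from their independence, we use only two properties of the searches. The second follows from Lemma 2.

(P1) A search returns only heavy paths.

(P2) For every set $B$ of columns, a search from root $i$ returns a path avoiding $B$ with probability at least $q_i(B)-\delta$.

LEMMA 3. *Consider a round with $f$ unassigned rows and $p'=\min(p,f)$ searches. Let $s$ be the number of accepted paths, $B$ the set of their columns, and $F'$ the set of rows that remain unassigned. Given the state at the start of the round,*

$$\mathrm E\Bigl[\frac1f\sum_{i\in F'}q_i(B)\Bigr]\le\frac{\mathrm E\,s}{p'}+\delta. \tag{8}$$

PROOF. Just before the turn of processor $t$, let $B_t\subseteq B$ be the set of columns on accepted paths, and let $F_t\supseteq F'$ be the set of unassigned rows not yet used as roots of accepted paths. The path of processor $t$ is accepted if its root is in $F_t$ and it avoids $B_t$. Its search is independent of the earlier ones. By (P2), its conditional probability of acceptance is at least

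$$\frac1f\sum_{i\in F_t}q_i(B_t)-\delta\ \ge\ \frac1f\sum_{i\in F'}q_i(B)-\delta .$$

Take expectations and sum over $t$. □

When the assigned arcs have cost zero, the linear system can be replaced by a labeling procedure like Dijkstra's.

PROPOSITION 3. *If every arc of $M$ has weight* 1, *a search satisfying* (P1) *and* (P2) *can be carried out in $O(n^2)$ arithmetic operations.*

PROOF. Scan the unassigned columns first, and give them $\tilde h_j=1$. An unscanned column $j$ has the tentative label $z\sum_{k\text{ scanned}}a_{i(j)k}\tilde h_k$. Repeatedly scan a column whose tentative label is largest, breaking ties uniformly at random, and fix that value as its $\tilde h_j$.

Call an arc $(i(j),k)$ *allowed* if $k$ was scanned before $j$. All arcs from the root are allowed. Let $\tilde H_i$ be the sum of $a_{ik}\tilde h_k$ over the allowed arcs from $i$, so that $\tilde h_j=z\tilde H_{i(j)}$. Walk along allowed arcs with probabilities $a_{ik}\tilde h_k/\tilde H_i$. Return the path if every arc taken had probability at least $2\rho$. All this takes $O(n^2)$ operations.

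Induction on the scanning order gives $\tilde h\le h$ and $\tilde H_i\le H_i$. Each scan of an assigned column raises the largest tentative label by a factor of at most $1+z$. A column scanned after an assigned column $j$ therefore has label at most $(1+z)^n\tilde h_j\le2\tilde h_j$.

Let $\eta_i$ be the probability that the original walk from $i$ takes only heavy arcs. By Lemma 2, $\eta_i\ge1/2$. We claim that every heavy arc from $i$ is allowed and that $\tilde H_i\ge\eta_iH_i$. We treat the assigned rows in decreasing order of $H_i$, and the root last.

Let $i=i(j)$, and let $(i,k)$ be heavy. Then $h_k\ge\rho H_i=h_j/\rho$. If $k$ is unassigned, the arc is allowed and $\tilde h_k=h_k$. Otherwise $i(k)$ has already been treated, and

$$\tilde h_k\ge\eta_{i(k)}h_k\ge h_k/2>2\tilde h_j ,$$

so $k$ was scanned before $j$. Summing $a_{ik}\tilde h_k$ over the heavy arcs gives $\tilde H_i\ge\eta_iH_i$. The same summation applies to the root, and the claim follows.

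In particular, $\tilde h\ge h/2$ and $\tilde H_i\ge H_i/2$. An arc of new probability at least $2\rho$ is therefore heavy, which gives (P1). Conversely, a path all of whose steps have $\pi_{ik}\ge4\rho$ is allowed and passes the test. If it starts at $i$ and has $m$ steps, its new probability telescopes to $z^{m-1}/\tilde H_i$ times the product of its weights. Its original probability is the same expression with $H_i\ge\tilde H_i$ in the denominator. Lemma 2 now gives (P2). □

## 6. *The Number of Rounds*

By Lemma 3, either many paths are accepted in a round or most of the remaining rows are obstructed. In the second case Theorem 1 raises their potentials, which Corollary 1 bounds.

THEOREM 2. *A stage reaches a perfect assignment in $O(n/p+\sqrt n)$ expected rounds. The expected number of searches, including those wasted, is $O(n)$ if $p\le\sqrt n$, and $O(n\log n\log\log n)$ for every $p$.*

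PROOF. For $0\le\ell\le\frac12\log n$, put $\kappa=n/2^\ell$. *Epoch* $\ell$ consists of the rounds that start with $\kappa/2<f\le\kappa$ unassigned rows. Let $N_\ell$ be the number of these rounds, and put

$$p_\ell=\min(p,\kappa),\qquad X=\frac{8K}{\kappa},\qquad y=\frac14\sqrt{\frac\kappa n},\qquad \gamma=\log\frac1{2y}=1+\frac\ell2 .$$

Since $\kappa\ge\sqrt n$, we have $\rho\le y$ and $\delta/y\le1/4$.

Consider a round of this epoch, in the notation of Lemma 3. Each of the $f$ unassigned rows belongs to at least one of four classes.

(i) Rows that become assigned. There are $s$ of them.

(ii) Rows with $\varphi_i>X$ at the start of the round. By Corollary 1(a), there are fewer than $K/X=\kappa/8<f/4$.

(iii) Rows of $F'$ with $q_i(B)>y$. There are at most $\sum_{i\in F'}q_i(B)/y$.

(iv) Rows of $F'$ with $\varphi_i\le X$ and $q_i(B)\le y$. Let $d$ be their number.

Add these counts, divide by $f$, and take expectations given the state at the start of the round. By (8),

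$$\frac34\le\frac{\mathrm E\,s}f+\frac{\mathrm E\,s}{p'y}+\frac\delta y+\frac{\mathrm E\,d}f .$$

Since $f\ge p'\ge p_\ell/2$, $f>\kappa/2$, and $y\le1$, it follows that

$$\frac12\le\frac{4\,\mathrm E\,s}{p_\ell\,y}+\frac{2\,\mathrm E\,d}\kappa . \tag{9}$$

By (5), the potential of a row in class (iv) rises by at least $\gamma$. A row can therefore be in this class at most $X/\gamma+1$ times during the epoch. Over the whole epoch, the values of $d$ sum to at most $\kappa(X/\gamma+1)$, and the values of $s$ sum to at most $\kappa$. Whether a round belongs to the epoch is known at its start, so we may sum (9) over these rounds. We obtain

$$\mathrm E\,N_\ell\le\frac{32\sqrt{n\kappa}}{p_\ell}+\frac{32K}{\kappa\gamma}+4 . \tag{10}$$

Now sum over $\ell$. Since $1/p_\ell\le1/p+1/\kappa$, the first terms contribute $O(n/p+n^{1/4})$. The second terms contribute

$$O(\log n)\sum_{0\le\ell\le\frac12\log n}\frac{2^\ell}{\ell+2}=O(\sqrt n),$$

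because the summands grow geometrically and the last is $O(\sqrt n/\log n)$. The third terms contribute $O(\log n)$.

After the last epoch, fewer than $\sqrt n$ rows are unassigned. The first processor succeeds in each round with probability at least $1-\delta$, so at most $2\sqrt n$ expected rounds remain. This proves the bound on the rounds. Multiplying it by $p$ bounds the searches when $p\le\sqrt n$.

For general $p$, epoch $\ell$ has at most $p_\ell N_\ell$ searches. By (10), their expected number is at most $32\sqrt{n\kappa}+32K/\gamma+4\kappa$. These bounds sum to $O(n+K\log\log n)$. The final rounds add at most $2n$ expected searches. □

COROLLARY 2. *There is an anonymous search rule, taking $O(n^2)$ arithmetic operations, with which $p$ processors augment any matching of $G$ to a perfect matching of $G$ in $O(n/p+\sqrt n)$ expected rounds.*

PROOF. Put $r_{ij}=0$ on $A$ and $r_{ij}=K$ elsewhere, and let $M_0$ be the given matching. Any heavy path could be the only one accepted in its round, so by Corollary 1(b) it lies in $G$. All assigned arcs thus have weight 1, and each processor can use Proposition 3. That procedure depends only on $G$, $M$, and the root, and it treats all numberings alike. □

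## 7. *A Lower Bound for Anonymous Rules*

Starting from the empty matching, any rule needs $n/p$ rounds. Corollary 2 is therefore optimal up to a constant when $p\le\sqrt n$. The next theorem shows that more processors are of little use.

THEOREM 3. *For all $n$ and $p\ge2$, there are a graph $G$ with a perfect matching and a matching $M_0$ of $G$ such that every anonymous rule needs at least*

$$\frac23\Bigl\lfloor\sqrt{n/(2\ln p+2)}\Bigr\rfloor$$

*expected rounds to complete $M_0$. This holds however the roots are distributed before the searches, and however the disjoint subfamily is selected after them.*

PROOF. Let $w=\lfloor\sqrt{n/(2\ln p+2)}\rfloor$, which we may assume positive, and let $m=\lceil2w\ln p\rceil$. Take sets of rows $S_0,\dots,S_m$ and sets of columns $T_1,\dots,T_{m+1}$, each of size $w$. Join $S_{t-1}$ completely to $T_t$ for $1\le t\le m+1$. These arcs contain a perfect matching. For $1\le t\le m$, also join $T_t$ to $S_t$ by $w$ disjoint arcs, the *rungs of level* $t$. Let $M_0$ consist of all the rungs. There are $w(m+1)\le n$ rows, and we pad with isolated assigned arcs.

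Augmentation never leaves an assigned node unassigned. At any time, therefore, the $f\le w$ unassigned rows lie in $S_0$ and the unassigned columns lie in $T_{m+1}$. For $1\le t\le m$, the set

$$U_t=S_0\cup\dots\cup S_{t-1}\cup T_1\cup\dots\cup T_t$$

has as many rows as columns, and the only arcs leaving it are the rungs of level $t$. It follows that exactly $f$ of these rungs belong to the current assignment $M$. An augmenting path starts in $U_t$ and ends outside it. It leaves $U_t$ by going from a column to a row, and hence along one of these $f$ rungs.

Let $\Gamma$ be the group that permutes the $f$ assigned rungs of each level, separately for the $m$ levels. Its elements preserve $G$ and $M$ and fix every root. The output distribution of an anonymous rule is therefore invariant under $\Gamma$.

Given the roots, the outputs $P,P'$ of two processors are independent. Their joint distribution is thus unchanged if we apply a uniformly random element of $\Gamma$ to $P'$. Suppose both are paths, and fix one assigned rung of each level on each of them. At each level, the rung of $P'$ is sent to the rung of $P$ with probability $1/f\ge1/w$, independently of the other levels. The two processors therefore return disjoint paths with probability at most

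$$(1-1/w)^m\le e^{-m/w}\le p^{-2}.$$

The size of a disjoint subfamily is at most one more than the number of disjoint pairs. Its expectation is thus at most $3/2$ in every round, and $w$ augmentations are needed. □

Such a starting point can be forced by the Phase 0 of [3]. Add two more levels, so that $m\ge3$. Give cost 1 to the arcs between $S_{t-1}$ and $T_t$ for $2\le t\le m$, and cost 0 to all other arcs. All row and column minima are zero. Every maximum matching of the zero-cost arcs leaves $w$ rows unassigned in $S_0\cup S_1$, and $w$ columns unassigned in $T_m\cup T_{m+1}$. The proof applies to levels $2,\dots,m-1$, and the permutations preserve the costs. So any anonymous rule that continues from Phase 0 needs $\Omega(\sqrt{n/\log p})$ expected rounds on some problem with costs 0 and 1.

## 8. *Application to General Integer Costs*

THEOREM 4. *AP with integer costs in $[0,C]$ can be solved exactly by $O(\log(nC))$ stages, and hence in $O((n/p+\sqrt n)\log(nC))$ expected rounds.*

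PROOF. Give the pairs outside $A$ the cost $nC+1$, and multiply all costs by $nL+1$. The resulting costs $c'$ have $\beta=O(\log(nC))$ bits. Let $c^t_{ij}=\lfloor c'_{ij}/2^{\beta-t}\rfloor$. For $t=0,\dots,\beta$, we construct integers $u_i,v_j$ and a perfect assignment $M$ such that

$$c^t_{ij}-u_i-v_j\ \begin{cases}\ge0&\text{for all }(i,j),\\ \le L&\text{for }(i,j)\in M.\end{cases} \tag{11}$$

For $t=0$, take $u=v=0$ and any $M$.

Given (11) for $t$, put $r_{ij}=c^{t+1}_{ij}-2u_i-2v_j$. These costs are nonnegative, and $M$ costs at most $n(2L+1)=D$. Run a stage from the empty assignment. Let $M'$ be its result, and let $h$ be the labels of its last round.

By Theorem 1, $h$ is feasible for $M'$. Hence $a_{ij}h_j\ge z\,a_{ik}h_k$ for every $(i,j)\in M'$ and every column $k$. By Corollary 1(b), $a_{ij}=2^{-r_{ij}}$, while $a_{ik}\ge2^{-r_{ik}}$. With $\mu_j=\lfloor-\log h_j\rfloor$, this gives

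$$r_{ij}+\mu_j<r_{ik}+\mu_k+L+1 .$$

Both sides are integers. So (11) holds for $t+1$ with $M'$ and

$$u'_i=2u_i+\min_k(r_{ik}+\mu_k),\qquad v'_j=2v_j-\mu_j .$$

For $t=\beta$, (1) and (11) show that $M$ is within $nL$ of optimal for $c'$. All these costs are multiples of $nL+1$, so $M$ is optimal. Theorem 2 bounds the rounds of each stage. □

Proposition 3 does not apply to these stages. Each round solves (3) once, and all processors share the solution.

COROLLARY 3. *If $C$ is polynomial in $n$, the algorithm runs in expected time $\sqrt n\,(\log n)^{O(1)}$ on a parallel random access machine with polynomially many processors.*

PROOF. Take $p=n$. It suffices to execute a round in polylogarithmic expected time. The coefficients of (3) have $O(n\log n)$ bits, and nonsingular rational linear systems can be solved exactly in NC [9].

A walk that is not abandoned leaves each row at most once. Each search may therefore draw one successor for every row in advance, and follow the successors by pointer jumping. Each draw compares random bits with rational thresholds, and $O(\log n)$ bits settle all the draws with high probability.

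The accepted paths form the greedy maximal independent set in the intersection graph of the returned paths. The searches are independent and identically distributed, so the order of the returned paths is uniformly random. For any graph on $N$ vertices in uniformly random order, the greedy set is found in $O(\log^2N)$ parallel steps with high probability [6], and it never takes more than $N$ steps. □

For $p$ polynomial in $n$, a factor of at most $O(\sqrt{\log n})$ remains between Corollary 2 and the lower bounds. Theorem 3 concerns the completion of a given matching. It does not cover rules that remember earlier rounds, and it does not show that the factor $\log(nC)$ in Theorem 4 is needed.
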